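\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\intercal}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Rate-Optimal Normalization for the Lasso with Independent or
Gaussian Copula Features and Arbitrary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lasso depends on how its features are scaled, and there is no agreed way to
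scale imbalanced binary features or mixed data. We answer this question for
prediction in very sparse regression with normal noise. We introduce
\emph{capped standardization}, which equals standardization unless a few
observations dominate a feature. With $n$ observations, $p\ge n$ features, and
$k$ signals with fixed positions and signs, it gives the lasso an in-sample
mean-squared error of the optimal order $\sigma^2k\log(p)/n$, with no assumption
on the marginal distributions: no moments, no small-ball condition, and no bound
on class balance. We prove this in two settings. In the first, the signal
features have exchangeable entries and are independent of each other and of the
remaining, arbitrary, features, and $k\log p=o(\sqrt n\log n)$. In the second,
the features have a Gaussian copula whose correlation matrix has eigenvalues at
least $\kappa$, and $k\log p\le n^{\kappa/160}$. No power of the variance,
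standardization included, has the first guarantee. Each has error at least
$\sigma^2n^{-1/3}$, at every penalty strength, on some independent binary design
with polynomial $p$ and a fixed number of large signals. In fact, for
$n^{20}\le p\le\exp(n^{1/5})$, every rule that attains the optimal rate on
independent binary designs agrees with ours up to constant factors. It must
scale a feature by its variance if it has fewer than about $\log p/\log n$ ones,
and by its standard deviation otherwise.
\end{abstract}

\section{Introduction}

Fitting the lasso \citep{tibshirani1996} to normalized features amounts to
solving
\begin{equation}\label{eq:lasso}
  \operatorname*{minimize}_{\beta_0\in\mathbb R,\ \beta\in\mathbb R^p}\quad
  \frac12\|y-\beta_0\ones-X\beta\|_2^2+\lambda\sum_{j=1}^p s_j|\beta_j|,
\end{equation}
where $s_j$ is a measure of the scale of the $j$th feature $x_j\in\mathbb R^n$.
The usual choice is the standard deviation. \citet{larsson2025} showed that this
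choice matters for binary features. They studied $s_j=(q_j-q_j^2)^\delta$, where
$q_j$ is the proportion of ones, and proved for orthogonal designs that
$\delta=1$ removes the dependence of noiseless shrinkage on $q_j$, while larger
$\delta$ makes the estimates more variable. Their analysis leaves open which
scale one should use when $p$ exceeds $n$, so that orthogonality is impossible,
and how binary features should be weighed against features of other types.

A small example shows that standardization can go badly wrong. Suppose that two
signal features each contain a single one. Their sum costs about $2$ in the
standardized penalty. An irrelevant feature with ones in the same two rows and
in one further row costs only about $\sqrt3$, so the lasso prefers it. When $p$
is large, the further row can be any row, and the lasso uses this freedom to fit
the noise. Variance scaling removes the discount, but it makes rare features so
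cheap that they crowd out balanced signals.

Existing theory does not decide between the two, because its assumptions exclude
such features. The rate $\sigma^2k\log(p)/n$ is usually derived from a
restricted eigenvalue condition \citep{bickel2009}. For random designs, that
condition is verified under sub-Gaussian, boundedness, moment, or small-ball
assumptions \citep{rudelson2013,oliveira2016,lecue2017}. Recent work on the
standardized lasso still needs moments \citep{voltarelli2026}, and
\citet{mendelson2017} showed that standardization does not rescue uniform sparse
recovery under heavy tails. Closest to our setting, \citet{buhai2025} allows
arbitrary irrelevant features, provided that the signal features are randomly
rotated against them. This rules out rare features, which can be exact
duplicates of one another. Normal scores also dispense with assumptions on the
marginals \citep{scores2026}, but they transform the features nonlinearly and
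hence change the regression model. Finally, \citet{kelner2024} rescale features
to deal with latent factors in Gaussian designs, where the difficulty is
correlation rather than the shape of the marginals.

In this paper we show that a single normalization, computed from each column
separately, handles all marginal distributions at once. We assume normal noise
and a support and signs that are fixed in advance. Our contributions are as
follows.
\begin{enumerate}
\item Capped standardization gives the lasso the optimal in-sample rate for
  independent signal features with arbitrary distributions, and arbitrary
  irrelevant features independent of them, when $k\log p=o(\sqrt n\log n)$. If
  $k\log p=n^{o(1)}$, the leading constant can be taken arbitrarily close to
  $2$, its value for normal features (\cref{sec:mixed}).
\item The rate persists under correlation. It holds for every well-conditioned
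  Gaussian copula with arbitrary marginals when $k\log p$ is at most a small
  power of $n$. Up to a factor $\log p$, it then also holds for truncated error
  on new observations (\cref{sec:copula}).
\item Every power scaling misses the optimal rate by a power of $n$ on some
  independent binary design with large signals. For
  $n^{20}\le p\le\exp(n^{1/5})$, the optimal scaling of binary features is
  unique up to constant factors (\cref{sec:binary}).
\item For $k\gg\sqrt n$, no column-wise normalization has the guarantee of the
  first item simultaneously over all effect sizes (\cref{sec:range}).
\end{enumerate}
Thus variance scaling and standardization are both correct, each in its own
range of class balance, and the boundary between the ranges is determined by $n$
and $p$.

\section{Normalization}

Because \eqref{eq:lasso} has an intercept, centering does not affect the fit,
and a normalization is determined by its scales. The scale used in
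standardization, $\|x-\bar x\ones\|_2$, is the largest inner product of $x$ with
a centered unit vector. We put a cap on the entries of that vector.

\begin{definition}[Capped Standardization]
For a real number $m\ge1$, the \emph{capped scale} of $x\in\mathbb R^n$ is
\begin{equation}\label{eq:scale}
  s_m(x)=\max\bigl\{z^\T x:\ \ones^\T z=0,\ \|z\|_2\le1,\
  \|z\|_\infty\le m^{-1/2}\bigr\}.
\end{equation}
\emph{Capped standardization} uses $s_j=s_m(x_j)$ in \eqref{eq:lasso}.
\end{definition}

We will take $m$ of order $\log p/\log n$. The scale $s_m$ is a seminorm that
ignores shifts and does not depend on the response. It equals
$\|x-\bar x\ones\|_2$ whenever no observation accounts for more than a fraction
$1/m$ of the centered sum of squares. Otherwise it measures the dominant
observations in the $\ell_1$ norm and the others in the $\ell_2$ norm
(\cref{lem:split}). Apart from the centering, it is the classical $K$-functional
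between these two norms, which describes the tails of Rademacher sums
\citep{montgomerysmith1990} and is closely related to the loss of
\citet{huber1964}. Our contribution is its role as a normalization.

Suppose that $x$ is binary with $d\le n/2$ ones. By symmetry, the maximum in
\eqref{eq:scale} is attained by a vector that is constant on each class, which
gives the last row of \cref{tab:scales}.

\begin{table}[ht]
\centering
\caption{Scales of a binary feature with $d\le n/2$ ones, up to factors that
depend only on $n$.}\label{tab:scales}
\begin{tabular}{lll}
\toprule
Normalization & $\delta$ & Scale\\
\midrule
Min--max, max--abs & $0$ & $1$\\
Standardization & $1/2$ & $\sqrt{d(1-d/n)}$\\
Variance scaling ($\ell_1$) & $1$ & $d(1-d/n)$\\
Capped standardization & & $\min\{d/\sqrt m,\ \sqrt{d(1-d/n)}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Normalization and the Rate of the Lasso}

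We assume that $y=\beta_0^*\ones+X\beta^*+\sigma w$, where $w$ is standard
normal and independent of $X$. The fitted values of \eqref{eq:lasso} are unique,
and we measure their quality by
\[
  \err=\bigl\|(\hat\beta_0-\beta_0^*)\ones+X(\hat\beta-\beta^*)\bigr\|_2^2,
\]
so that $\err/n$ is the in-sample mean-squared error. We write
$\err_*=\inf_{\lambda>0}\err$ for the error under oracle tuning. Given a set $S$
of $k\ge1$ features and signs $\eta\in\{\pm1\}^S$, let
\[
  \mathcal B(S,\eta)=\{\beta:\ \beta_j=0\text{ for }j\notin S,\
  \eta_j\beta_j\ge0\text{ for }j\in S\}.
\]
All limits are taken as $n\to\infty$ with $p\ge n$. The quantities $p$, $k$,
$m$, $\lambda$, and the distribution of $X$ may depend on $n$, and ``with high
probability'' means with probability tending to one. Our benchmark is
$\err\asymp\sigma^2k\log p$, which is the minimax order for normal features when
$k\le\sqrt p$ and $k\log p=o(n)$ \citep{raskutti2011}.

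\subsection{Binary Features}\label{sec:binary}

We first ask what binary features require of a normalization. In a \emph{random
binary design}, each feature has a prescribed number of ones, its \emph{count},
and the ones are placed uniformly at random, independently across features. This
is how \citet{larsson2025} simulate binary data. A \emph{scaling rule} assigns a
scale $s(d)>0$ to each count $d\le n/2$, and may depend on $n$ and $p$.

\begin{theorem}\label{thm:power}
Let $s(d)=\{d(n-d)\}^\delta$ for a fixed $\delta\ge0$. There are constants $k$
and $a$, a random binary design with $p=n^a$, and a $k$-sparse $\beta^*$ such
that, with high probability,
\[
  \err_*\ge\begin{cases}\sigma^2n/20&\text{if }\delta<1,\\
  \sigma^2n^{2/3}&\text{if }\delta\ge1.\end{cases}
\]
For standardization one can take $k=2$ and $p=n^4$. Standardization also has
$\err_*\ge\sigma^2n/20$, with probability at least $e^{-2}-o(1)$, for $k=1$,
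$p=n^3$, and a design with i.i.d.\ entries that take three values.
\end{theorem}

The problem is therefore not solved by tuning $\delta$ once and for all. The
next theorem identifies the shape that a scaling rule must have. Let
\[
  \nu(d)=\min\bigl\{d\sqrt{\log n},\ \sqrt{d\log p}\bigr\}.
\]

\begin{theorem}\label{thm:unique}
Let $n^{20}\le p\le\exp(n^{1/5})$. Suppose that a scaling rule and a constant
$C$ satisfy
\[
  \liminf_{n\to\infty}\Pr(\err_*\le C\sigma^2k\log p)>0
\]
for every sequence of random binary designs and $k$-sparse coefficient vectors
with $1\le k\le\log p/\log n$. Then there are a constant $C'$ and numbers
$c_n>0$ such that, for all large $n$,
\[
  \nu(d)/C'\le c_n\,s(d)\le C'\nu(d)\qquad\text{for all }1\le d\le n/2.
\]
\end{theorem}

The function $\nu$ has a simple meaning. It is the order of the largest inner
product between the noise and $p$ random features of count $d$. If
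$d<\log p/\log n$, some feature has all its ones on rows with noise of order
$\sqrt{\log n}$. For larger $d$, the normal tail bound takes over.

By \cref{tab:scales}, capped standardization with $m\asymp\log p/\log n$ has
this shape. The shape alone is not sufficient, since standardization also has it
when $p$ is polynomial in $n$. The feature of capped standardization that our
proofs exploit is that it is exactly additive on rare features, so that merging
them earns no discount.

\subsection{Mixed Data}\label{sec:mixed}

We now show that capped standardization succeeds, and not only for binary
features. A random vector is \emph{exchangeable} if permuting its entries does
not change its distribution. This covers i.i.d.\ samples from any distribution,
as well as random shuffles of any fixed column.

\begin{theorem}\label{thm:indep}
Suppose that the features $x_j$, $j\in S$, are exchangeable, and independent of
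each other and of the matrix of remaining features, which is arbitrary. Fix
$\epsilon\in(0,1)$ and use capped standardization with
\[
  km=o(\sqrt n),\qquad m\log\frac n{km}\ge(1+\epsilon)\log p,\qquad
  \lambda^2\ge2(1+\epsilon)\sigma^2m\log n .
\]
Then, with high probability, $\err\le(1+\epsilon)k\lambda^2$ simultaneously for
all $\beta^*\in\mathcal B(S,\eta)$.
\end{theorem}

\begin{corollary}\label{cor:indep}
Let the design be as in \cref{thm:indep}. The following hold with high
probability.
\begin{enumerate}
\item If $k\log p=o(\sqrt n\log n)$, then $m=3\log p/\log n$ and
  $\lambda^2=7\sigma^2\log p$ give $\err\le8\sigma^2k\log p$.
\item If $k\log p=n^{o(1)}$, then $m=(1+2\epsilon)\log p/\log n$ and
  $\lambda^2=2(1+\epsilon)\sigma^2m\log n$ give
  $\err\le2(1+\epsilon)^2(1+2\epsilon)\sigma^2k\log p$.
\end{enumerate}
\end{corollary}

Neither choice requires knowledge of $k$. The first shows that capped
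standardization satisfies the hypothesis of \cref{thm:unique}. The constant $2$
in the second cannot be improved in general: for i.i.d.\ normal features with
$p\asymp n$, every estimator has worst-case error at least
$(2-o(1))\sigma^2k\log(p/k)$ \citep[Corollary~1.5]{su2016}. In that regime,
then, no choice of marginals makes prediction harder than normal ones do.

The restricted eigenvalue can be zero under the assumptions of
\cref{thm:indep}, so the proof takes a different route. We construct a dual
vector close to the noise whose entries are bounded by $\lambda/\sqrt m$. This
bound controls the dominant observations of every irrelevant feature, wherever
they fall. We then show that the dual vector is an average of permutations of a
multiple of the noise, which gives it normal tails against the rest of each
feature.

\subsection{Correlated Features}\label{sec:copula}

\citet{larsson2025} give evidence that their conclusions do not hinge on
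orthogonality, in part by studying dichotomized normal variables. We consider
the general form of that model. Let
\begin{equation}\label{eq:copula}
  x_{ij}=f_j(Z_{ij}),\qquad Z_1,\dots,Z_n\ \text{i.i.d.}\
  \operatorname{Normal}(0,\Sigma),
\end{equation}
where $\Sigma$ is a correlation matrix and the $f_j:\mathbb R\to\mathbb R$ are
arbitrary nondecreasing functions. Every collection of marginals can be obtained
in this way, including binary, count, zero-inflated, and heavy-tailed ones.

\begin{theorem}\label{thm:copula}
Fix $\kappa\in(0,1)$. Assume \eqref{eq:copula}, and that the conditional
covariance matrix of $(Z_{1j})_{j\in S}$ given $(Z_{1j})_{j\notin S}$ has all
eigenvalues at least $\kappa$. Use capped standardization with
\[
  m\ge\frac{256\log p}{\kappa\log n},\qquad km\le n^{\kappa/160},\qquad
  \lambda^2\ge8\sigma^2m\log n .
\]
Then, with high probability, $\err\le30k\lambda^2/\kappa$ simultaneously for all
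$\beta^*\in\mathcal B(S,\eta)$.
\end{theorem}

The covariance condition holds for every $S$ if the eigenvalues of $\Sigma$ are
at least $\kappa$. We need no irrepresentable condition and no upper bound on
the eigenvalues. With the smallest admissible $m$ and $\lambda$, the theorem
gives $\err=O(\sigma^2k\log(p)/\kappa^2)$ whenever $k\log p\le n^{\kappa/160}$.

Since the features need not have moments, the mean-squared error on new data can
be infinite. The truncated error, however, remains small.

\begin{corollary}\label{cor:new}
Assume the conditions of \cref{thm:copula}, with the smallest admissible $m$ and
$\lambda^2=32\sigma^2m\log n$. Choose a solution of \eqref{eq:lasso} whose
selected features are linearly independent after centering. For
$\beta^*\in\mathcal B(S,\eta)$ and a new observation $x\in\mathbb R^p$,
\[
  \E_x\min\Bigl\{\bigl(\hat\beta_0-\beta_0^*+x^\T(\hat\beta-\beta^*)\bigr)^2,\
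  \sigma^2\Bigr\}=O_P\Bigl(\frac{\sigma^2k\log^2p}{n}\Bigr).
\]
\end{corollary}

Such a solution always exists \citep[Lemma~14]{tibshirani2013}.

\subsection{The Range of Sparsity}\label{sec:range}

For polynomial $p$, \cref{thm:indep} allows $k=o(\sqrt n)$. Beyond this point,
two signal features are likely to have an outlier in the same row. Such
collisions were used by \citet{mendelson2017} against standardization, and they
defeat every other column-wise normalization too.

\begin{theorem}\label{thm:range}
Let $p=n^2$, $k\le n$, and $k/\sqrt n\to\infty$. There are signs $\eta$ and a
design with independent, exchangeable features for which the following holds. If
$s_j$ depends only on the unordered values of $x_j$, then with high probability
some $\beta^*\in\mathcal B(S,\eta)$, depending on $X$, has
$\err_*\ge\sigma^2n/1600$.
\end{theorem}

\section{Discussion}

In the regimes we have studied, the choice of normalization decides whether the
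lasso attains its fast rate regardless of the distributions of the features.
Binary features alone determine the required scale up to constants, and a single
formula with that shape then works for all distributions. The remedy is also
mild, since it changes only the features that are dominated by a few
observations.

Our results have several limitations. They concern prediction, and say nothing
about individual coefficients, which are not identifiable when rare features
coincide. We assume normal noise, and our choice of $\lambda$ uses $\sigma$,
although the normalization does not. The lower bounds use very rare features,
large coefficients, and large $p$. They show what a uniform guarantee requires,
and do not imply that standardization usually performs poorly. We have not run
experiments. The constants in \cref{thm:copula} are crude, and we do not know
the best exponent in its sparsity condition. Interactions, heavy-tailed noise,
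and other loss functions remain open.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.30003(2026)]{scores2026} arXiv:2612.30003. Restricted
eigenvalues and max-norm bounds for normal-score correlation matrices. Preprint,
2026.
\bibitem[Bickel et~al.(2009)]{bickel2009} P.~Bickel, Y.~Ritov, and A.~Tsybakov.
Simultaneous analysis of lasso and Dantzig selector. \emph{Ann. Statist.}, 37,
2009.
\bibitem[Boucheron et~al.(2005)]{boucheron2005} S.~Boucheron, O.~Bousquet, and
G.~Lugosi. Theory of classification: a survey of some recent advances.
\emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem[Buhai(2025)]{buhai2025} R.-D. Buhai. Lasso and partially-rotated
designs. arXiv:2505.11093, 2025.
\bibitem[Huber(1964)]{huber1964} P.~Huber. Robust estimation of a location
parameter. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem[Kelner et~al.(2024)]{kelner2024} J.~Kelner, F.~Koehler, R.~Meka, and
D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and
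computational-statistical gaps. arXiv:2402.15409, 2024.
\bibitem[Larsson and Wallin(2025)]{larsson2025} J.~Larsson and J.~Wallin. The
choice of normalization influences shrinkage in regularized regression.
arXiv:2501.03821, 2025.
\bibitem[Lecu\'e and Mendelson(2017)]{lecue2017} G.~Lecu\'e and S.~Mendelson.
Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.}, 19,
2017.
\bibitem[Mendelson(2017)]{mendelson2017} S.~Mendelson. Column normalization of a
random measurement matrix. arXiv:1702.06278, 2017.
\bibitem[Montgomery-Smith(1990)]{montgomerysmith1990} S.~Montgomery-Smith. The
distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.
\bibitem[Oliveira(2016)]{oliveira2016} R.~I. Oliveira. The lower tail of random
quadratic forms with applications to ordinary least squares. \emph{Probab.
Theory Related Fields}, 166, 2016.
\bibitem[Oymak and Hassibi(2016)]{oymak2016} S.~Oymak and B.~Hassibi. Sharp MSE
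bounds for proximal denoising. \emph{Found. Comput. Math.}, 16, 2016.
\bibitem[Raskutti et~al.(2011)]{raskutti2011} G.~Raskutti, M.~Wainwright, and
B.~Yu. Minimax rates of estimation for high-dimensional linear regression over
$\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem[Rudelson and Zhou(2013)]{rudelson2013} M.~Rudelson and S.~Zhou.
Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform.
Theory}, 59, 2013.
\bibitem[Su and Cand\`es(2016)]{su2016} W.~Su and E.~Cand\`es. SLOPE is adaptive
to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Tibshirani(1996)]{tibshirani1996} R.~Tibshirani. Regression shrinkage
and selection via the lasso. \emph{J. R. Stat. Soc. B}, 58, 1996.
\bibitem[Tibshirani(2013)]{tibshirani2013} R.~J. Tibshirani. The lasso problem
and uniqueness. \emph{Electron. J. Stat.}, 7, 2013.
\bibitem[Tibshirani and Taylor(2012)]{tibshirani2012} R.~J. Tibshirani and
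J.~Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Voltarelli and Oliveira(2026)]{voltarelli2026} L.~Voltarelli and R.~I.
Oliveira. Debiasing the lasso under weaker tail assumptions. arXiv:2608.04800,
2026.
\end{thebibliography}

\appendix

\section{Additional Theory}

From now on we take $\sigma=1$, which is achieved by dividing $y$, the
coefficients, and $\lambda$ by $\sigma$. We write $\|\cdot\|$ for the Euclidean
norm, $e_i$ for the coordinate vectors, $v_A$ for $v$ with its entries outside
$A$ set to zero, and $L=\log p$. Inequalities are asserted for large $n$.

\begin{lemma}\label{lem:split}
Let $z$ attain the maximum in \eqref{eq:scale}. Then $x=c\ones+a+\mu z$ for some
$c\in\mathbb R$, $a\in\mathbb R^n$, and $\mu\ge0$ with
$s_m(x)=\|a\|_1/\sqrt m+\mu$. Consequently,
\[
  \ones^\T u=0,\quad\|u\|_\infty\le\lambda/\sqrt m,\quad|u^\T z|\le\lambda
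  \qquad\Longrightarrow\qquad|u^\T x|\le\lambda s_m(x).
\]
\end{lemma}

\begin{proof}
The feasible set is the intersection of a hyperplane, a cube, and a ball, and
the origin is in the relative interior of all three. By optimality, $x$ is a sum
of normal vectors to these sets at $z$. These have the forms $c\ones$, $a$ with
$a^\T z=\|a\|_1/\sqrt m$, and $\mu z$ with $\mu=0$ or $\|z\|=1$. Now take inner
products with $z$ and with $u$.
\end{proof}

The residual $r$ of \eqref{eq:lasso} is the Euclidean projection of $y$ onto
\[
  K=\{u:\ \ones^\T u=0,\ |u^\T x_j|\le\lambda s_j\text{ for all }j\}
\]
\citep{tibshirani2012}. Put $\Delta=w-r$, so that $\err=\|\Delta\|^2$, and
define
\[
  F=\{u\in K:\ u^\T x_j=\lambda\eta_js_j\text{ for all }j\in S\}.
\]
The last bound in the next lemma is standard in proximal denoising
\citep{oymak2016}.

\begin{lemma}\label{lem:dual}
Every $u\in K$ satisfies
\begin{equation}\label{eq:dual}
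  (X\beta^*)^\T(u-r)\le\Delta^\T(w-u)-\|\Delta\|^2\le\|w-u\|^2/4 .
\end{equation}
If $u\in F$ and $\beta^*\in\mathcal B(S,\eta)$, then the left side is
nonnegative and $\err\le\|w-u\|^2$.
\end{lemma}

\begin{proof}
Insert $y-r=\beta_0^*\ones+X\beta^*+\Delta$ into the projection inequality
$(y-r)^\T(u-r)\le0$. If $u\in F$, then
$(X\beta^*)^\T u=\lambda\sum_js_j|\beta_j^*|\ge(X\beta^*)^\T r$, and the last
claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs}

\subsection{Proofs of \cref{thm:power,thm:unique}}

We begin with three lemmas on random binary designs. The first shows that a
penalty much smaller than $\nu(d)$ leads to overfitting.

\begin{lemma}\label{lem:overfit}
Let $n^{20}\le p\le\exp(n^{1/5})$, and let at least $p/2$ features have count
$d\le n/2$. There is an absolute constant $c_0>0$ such that, with high
probability, every $r$ with $\ones^\T r=0$ and $|r^\T x_j|\le c_0\nu(d)$ for all
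these features satisfies $\|w-r\|^2>n^{2/3}$.
\end{lemma}

\begin{proof}
Condition on $w$, and let $B$ be the $b$ rows where $w$ is largest. Call a
feature of count $d$ \emph{good} if exactly $a$ of its ones lie in $B$, and put
$t=a-db/n$. We choose $a$ and $b$ so that
\begin{equation}\label{eq:good}
  n^{3/4}\le b\le n/2,\qquad\Pr(\text{good})\ge p^{-1/2},\qquad
  t\ge\sqrt d/2,\qquad t\sqrt{\log(n/b)}\ge\nu(d)/30 .
\end{equation}

If $d\le L/8$, take $a=d$ and $b=\lceil\rho n\rceil$, where
$\rho=\max\{n^{-1/4},e^{-L/(4d)}\}\le e^{-2}$. Then
$\Pr(\text{good})\ge(\rho/2)^d\ge p^{-1/2}$, $t\ge d/2$, and
$\log(n/b)\ge\min\{\log n,L/d\}/8$.

If $d>L/8$, take $b=\lfloor n/2\rfloor$ and $a=\lceil db/n+\sqrt{dL}/20\rceil$.
Then $\sqrt{dL}/20\le t\le\sqrt{dL}/10$ and $a\le d$. The entropy bounds for
binomial coefficients, together with the bound of relative entropy by $\chi^2$
divergence, give
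\[
  \Pr(\text{good})=\frac{\binom ba\binom{n-b}{d-a}}{\binom nd}
  \ge(n+1)^{-2}\exp\Bigl(-\frac{t^2/b+t^2/(n-b)}{(d/n)(1-d/n)}\Bigr)
  \ge(n+1)^{-2}e^{-9t^2/d}\ge p^{-1/2}.
\]
This proves \eqref{eq:good} in both cases.

With high probability there are at least $n$ good features. Let $v$ be the
average of the first $n$ of them, after centering. Its conditional mean is
$\mu=t\{\ones_B/b-\ones_{B^c}/(n-b)\}$, with $\|\mu\|^2\le2t^2/b$. Moreover,
$\E\|v-\mu\|^2\le d/n$, and $w^\T v$ has conditional variance at most
$d\|w\|_\infty^2/n$, which is $o_P(\nu(d)^2)$. For normal order statistics, the
mean of $w$ on $B$ exceeds its mean off $B$ by at least $c\sqrt{\log(n/b)}$ with
high probability, where $c>0$ is absolute. Since $r^\T v\le c_0\nu(d)$, a small
enough $c_0$ gives $(w-r)^\T v\ge ct/4$. As $\|v\|=O_P(t/\sqrt b)$ and
$\sqrt b\ge n^{3/8}$, the claim follows from the Cauchy--Schwarz inequality.
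\end{proof}

The second lemma compares each count with the balanced count
$d_*=\lfloor n/2\rfloor$.

\begin{lemma}\label{lem:ratio}
Let $n^{20}\le p\le\exp(n^{1/5})$ and $\sqrt L\le R\le n^{1/3}$, and let one of
the counts $d,d'$ equal $d_*$. Suppose that
\[
  \frac{s(d)}{s(d')}\ge\frac{3R\sqrt d}{c_0\,\nu(d')}.
\]
If $x_1$ has count $d$, all other features have count $d'$, and
$\beta^*=n^2e_1$, then $\err_*\ge R^2$ with high probability.
\end{lemma}

\begin{proof}
Suppose that $\err\le R^2$ at some $\lambda$. By \cref{lem:overfit},
$\lambda s(d')>c_0\nu(d')$, and hence $\lambda s(d)\ge3R\sqrt d$. Let $\tilde x$
be $x_1$, centered and scaled to unit norm, and let $u=3R\tilde x$. Then
$|u^\T x_1|\le\lambda s(d)$. Put $d_0=\min\{d,d'\}$. By Hoeffding's inequality
for sampling without replacement, with high probability all $j>1$ satisfy
\[
  |u^\T x_j|\le3R\sqrt{2/d}\,\min\{d_0,\sqrt{d_0L}\}.
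\]
If $d=d_*$, this is at most $3R\sqrt{2/d_*}\,\nu(d')$. If $d'=d_*$, it is at
most $3R\sqrt{2L}$. Both bounds are $o(\nu(d'))$, so $u\in K$. Since
$\|w-u\|^2\le4n$, \eqref{eq:dual} gives $\tilde x^\T r\ge3R-1$. But
$|\tilde x^\T w|\le R$ with high probability, so $\|\Delta\|\ge2R-1>R$, which is
a contradiction. None of the events used depends on $\lambda$.
\end{proof}

The third lemma makes the example in the introduction precise.

\begin{lemma}\label{lem:merge}
Let $k\ge2$ and $h=kd$, with $n^{h+2}\le p\le\exp(n^{1/5})$. Suppose that
$s(h+1)\le k\,s(d)$. If $k$ features have count $d$ and coefficient $n^3$, and
all others have count $h+1$ and coefficient zero, then $\err_*\ge n/20$ with
high probability.
\end{lemma}

\begin{proof}
As $h\le n^{1/5}$, the signal features have disjoint supports with high
probability. Let $H$ be their union. With probability at least $1-ne^{-n/2}$,
every set $H\cup\{i\}$ with $i\notin H$ is the support of a feature. Put
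$t=\min\{\lambda s(h+1),n\}$ and $u=t\{\ones_H/h-\ones_{H^c}/(n-h)\}$. The sum
of $u$ over any $h+1$ rows lies in $[-t,t]$, and its inner product with a signal
feature is $t/k\le\lambda s(d)$. Hence $u\in K$. Since $\|w-u\|\le2n$,
\eqref{eq:dual} gives $\ones_H^\T r\ge t-1$.

If $t=n$, then $\|r\|\ge(n-1)/\sqrt h$, and so $\err\ge n$. Otherwise, $r\in K$
implies $r_i\le t-\ones_H^\T r\le1$ for all $i\notin H$. Then
$\err\ge\sum_{i\notin H}(w_i-1)_+^2\ge n/20$ with high probability, because
$\E(w_i-1)_+^2>0.07$.
\end{proof}

\begin{proof}[Proof of \cref{thm:power}]
If $\delta<1$, choose $k\ge2$ with $(k+1)^\delta\le k$, and apply
\cref{lem:merge} with $d=1$ and $p=n^{k+2}$. For $\delta=1/2$ we can take $k=2$.
If $\delta\ge1$, then $s(d_*)/s(1)\ge n/5$, and \cref{lem:ratio} applies with
$d=d_*$, $d'=1$, $R=n^{1/3}$, and $p=n^{20}$.

For the last claim, let each entry equal $1$ or $\theta=n^{-1/2}$ with
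probability $1/n$ each, and zero otherwise. Let $\beta^*=n^2e_1$. With
probability $e^{-2}-o(1)$, $x_1$ is a coordinate vector, say $e_1$, and all
vectors $e_1+\theta e_i$ with $i>1$ occur as features. Their standardizing
scales are at most $s_1+\theta^2$, where $s_1^2=1-1/n$. Let
$t=\min\{\lambda,\sqrt n\}$. The vector $u=t(e_1-\ones/n)/s_1$ lies in $K$ by
the Cauchy--Schwarz inequality, so \eqref{eq:dual} gives $r_1\ge ts_1-2/n$. If
$\lambda\ge\sqrt n/2$, then $\err\ge(r_1-w_1)^2\ge n/20$. Otherwise
$\theta r_i\le\lambda\theta^2+2/n$. Then $r_i\le1$ for all $i>1$, and we
conclude as in \cref{lem:merge}.
\end{proof}

\begin{proof}[Proof of \cref{thm:unique}]
Rescale the rule so that $s(d_*)=\nu(d_*)=\sqrt{d_*L}$, and put
$R^2=(C+1)L$. By hypothesis, the ratio condition in \cref{lem:ratio} cannot hold
for infinitely many $n$, whatever the counts. Taking first $d=d_*$ and then
$d'=d_*$, we obtain a constant $C_1$ such that, for large $n$,
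\[
  \nu(d)/C_1\le s(d)\le C_1\sqrt{dL}\qquad\text{for all }d\le n/2.
\]
Let $m_0=L/\log n\ge20$. For $d\ge m_0/4$ we have $\sqrt{dL}\le2\nu(d)$, and we
are done. For $d<m_0/4$, put $k=\lfloor(m_0-2)/d\rfloor$, so that
$2\le m_0/(2d)\le k\le m_0$ and $n^{kd+2}\le p$. Since $kL=o(n)$, the hypothesis
and \cref{lem:merge} imply, for large $n$ and all such $d$,
\[
  s(d)<\frac{s(kd+1)}k\le\frac{2d}{m_0}\,C_1\sqrt{m_0L}
  =2C_1d\sqrt{\log n}=2C_1\nu(d).\qedhere
\]
\end{proof}

\subsection{Proofs of \cref{thm:indep,cor:indep}}

By \cref{lem:dual}, it is enough to find $u\in F$ with
$\|w-u\|^2\le(1+\epsilon)k\lambda^2$. Put $\tau=\lambda/\sqrt m$, and let $z_j$
attain \eqref{eq:scale} for $x_j$. We condition on the irrelevant features and
on the unordered values of each signal feature. We may then assume that the
pairs $(x_j,z_j)$, $j\in S$, arise from fixed pairs by independent uniform
permutations of the rows.

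\paragraph{Construction.}
Fix $h>0$ with $(1+\epsilon)^{-1/2}+3h\le1$. For $j\in S$, let
\[
  H_j=\{i:|z_{ij}|>h/\sqrt m\},\qquad
  W_j=\spn\bigl(z_j,\ x_j-\bar x_j\ones,\ e_i-\ones/n\text{ for }i\in H_j\bigr).
\]
Then $W_j\perp\ones$ and $\dim W_j\le D:=m/h^2+2$. Let $P_j$ be the projection
onto $W_j$. Permutation invariance gives $\E z_j=0$ and
\[
  \E P_j=\frac{\dim W_j}{n-1}\Bigl(I-\frac{\ones\ones^\T}n\Bigr).
\]
Let $U_j$ hold an orthonormal basis of $W_j$, let $U=(U_j)_{j\in S}$, and write
$U^\T U=I+M$. Let $\alpha$ have blocks $\eta_jU_j^\T z_j$, so that
$\|\alpha\|^2\le k$ and $U\alpha=\sum_j\eta_jz_j$. By independence,
\[
  \E\|M\|_{\mathrm F}^2=\sum_{j\ne l}\operatorname{tr}(\E P_j\E P_l)
  \le\frac{k^2D^2}{n-1}=o(1),\qquad
  \E\|M\alpha\|^2=\sum_{j\ne l}\E\|P_jz_l\|^2\le\frac{k^2D}{n-1}=o(1/m).
\]
With high probability we can therefore define $\zeta=U(I+M)^{-1}\alpha$. It
satisfies
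\begin{equation}\label{eq:zeta}
  P_j\zeta=\eta_jz_j,\qquad\|\zeta\|^2\le(1+o_P(1))k,\qquad
  \|\zeta-U\alpha\|=\|U(I+M)^{-1}M\alpha\|=o_P(m^{-1/2}).
\end{equation}
Let $\xi$ be the projection of $w$ onto the orthogonal complement of $\ones$ and
all the $W_j$, and set $u=\xi+\lambda\zeta$. Then $\ones^\T u=0$ and
$u^\T v=\lambda\eta_jz_j^\T v$ for all $v\in W_j$. In particular,
$u^\T x_j=\lambda\eta_js_j$. Since $\|w-\xi\|^2=O_P(km)=o_P(k\lambda^2)$, we
also have $\|w-u\|^2\le(1+o_P(1))k\lambda^2$. By \cref{lem:split}, it remains to
show that $\|u\|_\infty\le\tau$ and that $|u^\T z_l|\le\lambda$ for all
$l\notin S$.

\paragraph{The entries of $u$.}
If $i\in H_j$, then $u_i=\lambda\eta_jz_{ij}$, so $|u_i|\le\tau$. For the other
rows, let $Y_{ij}=\sqrt m\,|z_{ij}|/h$ if $i\notin H_j$, and $Y_{ij}=0$
otherwise. These variables lie in $[0,1]$ and are independent over $j$, with
\[
  \sum_j\E Y_{ij}\le\frac{k\sqrt m}{h\sqrt n}=o(1),\qquad
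  \sum_j\E Y_{ij}^2\le v:=\frac{km}{h^2n}=o(n^{-1/2}).
\]
By Bennett's inequality, $\sum_jY_{ij}$ exceeds its mean by $2$ with probability
at most $(ev/2)^2=o(1/n)$. Together with \eqref{eq:zeta}, this gives
$|\zeta_i|\le3h/\sqrt m$ for all $i\notin\bigcup_jH_j$, with high probability.
Given $X$, each $\xi_i$ is centered normal with variance at most one. Thus
$\|\xi\|_\infty\le\sqrt{2\log n}\le(1+\epsilon)^{-1/2}\tau$ with high
probability, and $\|u\|_\infty\le\tau$ by the choice of $h$.

\paragraph{The irrelevant features.}
Put $\ell=\log(n/(km))$, $\rho=\tau/\sqrt{2\ell}\ge1$, and
$\gamma=(1+\epsilon/4)\rho$, and let $w^\circ=w-\bar w\ones$. Write $T_j(v)$ for
the sum of the $j$ largest entries of $v$. We claim that, with high probability,
\begin{equation}\label{eq:major}
  T_j(u)\le\gamma T_j(w^\circ)\qquad\text{for all }j.
\end{equation}
Both vectors sum to zero, so it suffices to treat $j\le n/2$ for $(u,w^\circ)$
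and for $(-u,-w^\circ)$. The two cases are identical. Let
$j_0=\lceil km\ell^2\rceil$. The $j_0$th largest entry of $w^\circ$ is
$(1+o_P(1))\sqrt{2\ell}$. Hence $T_j(u)\le j\tau\le\gamma T_j(w^\circ)$ for all
$j\le j_0$. For $j_0<j\le n/2$,
\[
  T_j(u)-T_j(w^\circ)\le\sqrt j\,\|u-w^\circ\|\le2\lambda\sqrt{jk}
  \le2j\tau/\ell=o(j\rho).
\]
On the other hand, $T_j(w^\circ)/j$ decreases in $j$ and tends to $\sqrt{2/\pi}$
at $j=\lfloor n/2\rfloor$, so $(\gamma-1)T_j(w^\circ)\ge\epsilon j\rho/8$. This
proves \eqref{eq:major}.

Let $\mathcal M$ be the event that $u$ is defined and \eqref{eq:major} holds. On
$\mathcal M$, the majorization theorem of Hardy, Littlewood, P\'olya, and Rado
shows that $u$ is a convex combination of permutations of $\gamma w^\circ$. Both
$\mathcal M$ and the law of $(u,w)$ are invariant under a common permutation of
the rows, and the vectors $z_l$, $l\notin S$, are fixed by our conditioning. So,
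if $\Pi$ is an independent uniform permutation matrix, Jensen's inequality gives
\[
  \E\bigl[e^{tz_l^\T u};\mathcal M\bigr]
  =\E\bigl[e^{tz_l^\T\Pi u};\mathcal M\bigr]
  \le\E e^{t\gamma z_l^\T\Pi w^\circ}\le e^{t^2\gamma^2/2}
  \qquad\text{for all }t\in\mathbb R .
\]
It follows that
\[
  \Pr\Bigl(\mathcal M,\ \max_{l\notin S}|z_l^\T u|>\lambda\Bigr)
  \le2p\exp\Bigl(-\frac{\lambda^2}{2\gamma^2}\Bigr)
  =2p\exp\Bigl(-\frac{m\ell}{(1+\epsilon/4)^2}\Bigr)\to0 .
\]
Thus $u\in F$ with high probability, which proves \cref{thm:indep}.

For the first part of \cref{cor:indep}, use $\ell\ge\frac12\log n$ and
$\epsilon=1/7$. For the second, use $\ell=(1-o(1))\log n$.\qed

\subsection{Proof of \cref{thm:copula}}

We again construct $u\in F$ close to $w$. The signal features are now correlated
with the irrelevant ones, so we build $u$ from the part of each signal feature
that the latter cannot predict. Constants in $O(\cdot)$ may depend on $\kappa$.
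Put
\[
  D=n^{\kappa/16},\qquad\theta=D^{-1/3},\qquad\tau=\lambda/\sqrt m,
\]
so that $km\le D^{1/10}$.

By the covariance assumption, we can write $Z_{ij}=\sqrt\kappa\,G_{ij}+V_{ij}$
for $j\in S$. Here $V$ is normal with i.i.d.\ rows, and the $G_{ij}$ are i.i.d.\
standard normal and independent of the $\sigma$-field $\mathcal F$ generated by
$V$ and the $Z_{il}$ with $l\notin S$.

\paragraph{Extreme rows.}
Define $T$ by $\Pr(Z_{ij}>T)=D/n$, so that
$T=(1+o(1))\sqrt{2(1-\kappa/16)\log n}$. For $j\in S$, let
$E_j=\{i:|Z_{ij}|>T\}$. Since $V_{ij}$ has variance $1-\kappa$, the event
\[
  \mathcal G=\Bigl\{\max_{i,j}|V_{ij}|\le\sqrt{2(1-15\kappa/16)\log n}\Bigr\}
  \in\mathcal F
\]
has high probability. On it, $T-|V_{ij}|\ge(7\kappa/16-o(1))\sqrt{2\log n}$, and
therefore
\begin{equation}\label{eq:rare}
  \Pr(i\in E_j\mid\mathcal F)\le2n^{-(49/256-o(1))\kappa}\le D^{-3}.
\end{equation}
The expected number of intersections among the $E_j$ on $\mathcal G$ is at most
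$2k^2D^{-2}$. With high probability, these sets are thus disjoint, and
$|E_j|\le3D$ for all $j$ by a Chernoff bound.

\paragraph{The remaining rows.}
Let $\check Z_{ij}$ be $Z_{ij}$ clipped to $[-T,T]$. Adding a constant to $f_j$
changes neither $s_j$ nor $K$, so we assume $\E f_j(\check Z_{ij})=0$. Write
$f_j(\check Z_{ij})=\gamma_jg_{ij}$, where $\gamma_j\ge0$, $\E g_{ij}=0$, and
$\E g_{ij}^2=1/n$. If $\gamma_j=0$, take $g_{ij}$ proportional to
$\check Z_{ij}$. By monotonicity, $g_{ij}$ takes each of its two extreme values
with probability at least $D/n$, so $|g_{ij}|\le D^{-1/2}$. Monotonicity also
gives
\begin{equation}\label{eq:mono}
  x_{ij}=\gamma_jg_{ij}\ \text{ for }i\notin E_j,\qquad
  |x_{ij}|\ge\gamma_j|g_{ij}|\ \text{ for }i\in E_j .
\end{equation}
Let $\psi_j=g_j-\E(g_j\mid\mathcal F)$, so that $\|\psi_j\|_\infty\le2D^{-1/2}$.
Gebelein's inequality states that a jointly normal pair $(Z,V)$ with correlation
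$\varrho$ satisfies
$\operatorname{Var}\E(g(Z)\mid V)\le\varrho^2\operatorname{Var}g(Z)$. Here
$\varrho^2=1-\kappa$, so
\[
  \kappa_j:=\E\|\psi_j\|^2=\E\psi_j^\T g_j\in[\kappa,1].
\]
For $l\ne j$, conditional independence gives
$\E\psi_j^\T g_l=\E\psi_j^\T\psi_l=0$.

For $j,l\in S$, each of $\|g_j\|^2$, $\psi_j^\T g_l$, $\psi_j^\T\psi_l$,
$\ones^\T g_j/\sqrt n$, and $\ones^\T\psi_j/\sqrt n$ is a sum of i.i.d.\ terms
with total variance at most $4/D$. By Chebyshev's inequality, they are all
within $\theta$ of their means with probability $1-O(k^2D^{-1/3})\to1$. By
\eqref{eq:rare} and Markov's inequality, with high probability also
$\|(g_j)_{E_l}\|\le\theta$ and $\|(\psi_j)_{E_l}\|\le\theta$ for all $l\ne j$.
Finally, $|E_j|/n\le\theta^2$. We work on all these events.

Call a vector \emph{$j$-local of size $A$} if it equals $ag_j+a'\psi_j+b$, with
$b$ supported on $E_j$ and $|a|+|a'|+\|b\|\le A$. Call it a
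\emph{$j$-instrument} if we can take $a=0$. We add an index $0$, for which both
terms refer to the multiples of $\ones$, and size means norm. The estimates
above show that
\begin{equation}\label{eq:cross}
  |v'^\T v|\le\theta A'A\qquad
  \begin{array}{l}\text{if $v'$ is a $j$-instrument of size $A'$}\\
  \text{and $v$ is $l$-local of size $A$, with $l\ne j$.}\end{array}
\end{equation}

\paragraph{One signal feature.}
Let $z_j$ attain \eqref{eq:scale} for $x_j$. For $j\in S$, put
\[
  H_j=\{i\in E_j:|z_{ij}|>1/(4\sqrt m)\},\qquad
  W_j=\spn(x_j,\ e_i\text{ for }i\in H_j),
\]
and put $W_0=\spn(\ones)$. Note that $|H_j|\le16m$. Define $\varphi_j$ to equal
$\psi_j$ off $E_j$, $|\psi_{ij}|\sign(x_{ij})$ on $E_j\setminus H_j$, and zero
on $H_j$. It is a $j$-instrument of size $O(1)$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:phi}
  \varphi_j^\T x_j\ge\gamma_j\sum_{i\notin H_j}\psi_{ij}g_{ij}
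  \ge\gamma_j(\kappa_j-\theta-32m/D)\ge\gamma_j\kappa_j/2 .
\end{equation}

Any $v\in W_j$ equals $tx_j$ off $H_j$ for some $t$. By \eqref{eq:mono},
\[
  \|v\|^2\ge t^2\gamma_j^2(1-\theta-16m/D)\ge t^2\gamma_j^2/4 .
\]
As $v-t\gamma_jg_j$ is supported on $E_j$, the vector $v$ is $j$-local of size
$O(\|v\|)$. Moreover, $v'=v_{E_j}+(4t\gamma_j/\kappa_j)\varphi_j$ is a
$j$-instrument of size $O(\|v\|)$, and \eqref{eq:phi} gives
\[
  v'^\T v\ge\|v_{E_j}\|^2+2t^2\gamma_j^2\ge\|v\|^2 .
\]

The vector $(z_j)_{E_j}+(4/\kappa_j)\varphi_j$ has inner product at least $s_j$
with $x_j$. This follows from \eqref{eq:phi}, because the rows outside $E_j$
contribute at most $\gamma_j\|g_j\|\le2\gamma_j$ to $s_j=z_j^\T x_j$.
Multiplying this vector by a number in $[0,1]$, we obtain a $j$-instrument
$\zeta_j$ of size $O(1)$ with $\zeta_j^\T x_j=s_j$.

\paragraph{All signal features.}
Take $v_j\in W_j$ for $j\in S\cup\{0\}$, with the instruments $v_j'$ just
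constructed and $v_0'=v_0$. By \eqref{eq:cross} and $k\theta\to0$,
\[
  \Bigl(\sum_jv_j'\Bigr)^\T\Bigl(\sum_jv_j\Bigr)\ge\frac12\sum_j\|v_j\|^2,
  \qquad\text{while}\qquad
  \Bigl\|\sum_jv_j'\Bigr\|^2=O(k)\sum_j\|v_j\|^2 .
\]
So if $U=(U_j)$ collects orthonormal bases of the $W_j$, then
$\|(U^\T U)^{-1}\|_{\mathrm{op}}=O(k)$. Let $\alpha$ have the blocks
$U_j^\T\sum_{l\in S\setminus\{j\}}\eta_l\zeta_l$, each of norm $O(k\theta)$ by
\eqref{eq:cross}. Set
\[
  q=-U(U^\T U)^{-1}\alpha,\qquad\zeta=\sum_{j\in S}\eta_j\zeta_j+q .
\]
Then $\|q\|=O(k^2\theta)=o(m^{-1/2})$ and $\ones^\T\zeta=0$. Also,
$\zeta^\T v=\eta_j\zeta_j^\T v$ for all $v\in W_j$ and $j\in S$.

Let $\xi$ be the projection of $w$ onto the orthogonal complement of all the
$W_j$, and set $u=\xi+\lambda\zeta$. Then $\ones^\T u=0$ and
$u^\T x_j=\lambda\eta_js_j$. On $H_j$ we have $|u_i|\le\lambda|z_{ij}|\le\tau$.
On the other rows, the disjointness of the $E_j$ gives
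\[
  |\zeta_i|\le\frac1{4\sqrt m}+O(kD^{-1/2})+\|q\|\le\frac1{2\sqrt m},
\]
and $|\xi_i|\le\sqrt{2\log n}\le\tau/2$ with high probability. Thus
$\|u\|_\infty\le\tau$.

Next, $\varphi_j^\T\varphi_l=O(\theta)$ for $j\ne l$, and
$16\|\varphi_j\|^2/\kappa_j^2\le(16+o(1))/\kappa$. Hence
$\|\zeta\|\le\sqrt k+\sqrt{17k/\kappa}$. Since $\|w-\xi\|^2=O_P(km)$, we obtain
$\|w-u\|^2\le30k\lambda^2/\kappa$ with high probability.

\paragraph{The irrelevant features.}
By \cref{lem:split}, it remains to show $|u^\T z_l|\le\lambda$ for $l\notin S$.
First, $\max_l|\xi^\T z_l|\le\lambda/2$ except with probability
$2pe^{-\lambda^2/8}\le2pn^{-m}\to0$. To bound $\zeta^\T z_l$, write
\[
  \zeta=\sum_{j\in S}a_j\psi_j+b+q,\qquad|a_j|\le4/\kappa,\qquad
  \|b\|_\infty\le2/\sqrt m,
\]
where $b$ is supported on $E=\bigcup_jE_j$. Clearly $|q^\T z_l|=o(1)$. Given
$\mathcal F$, the vector $z_l$ is fixed and the entries of $\psi_j$ are
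independent and centered. Hoeffding's inequality gives
$|\psi_j^\T z_l|\le\sqrt{6L/D}$ for all $j$ and $l$, with high probability.
Since $L\le m\log n$, the first sum contributes $O(k\sqrt{L/D})=o(1)$.

Finally, let $Y_i=\sqrt m\,|z_{il}|\in[0,1]$, so that $\sum_iY_i^2\le m$ and
$|b^\T z_l|\le(2/m)\sum_{i\in E}Y_i$. Rows with $Y_i\le D^{-3/2}$ contribute at
most $3kD^{-1/2}=o(1)$ to the last sum. Let $Y$ be the contribution of the other
rows. Over all rows with $Y_i>D^{-3/2}$, the $Y_i$ sum to at most $mD^{3/2}$.
Given $\mathcal F$, the events $\{i\in E\}$ are independent, and on $\mathcal G$
each has probability at most $kD^{-3}$. Thus $\E(Y\mid\mathcal F)\le1/D$ on
$\mathcal G$. Using $D^t\le1+(D-1)t$ for $t\in[0,1]$, we get
$\E(D^Y\mid\mathcal F)\le e$, and so
\[
  \Pr(Y\ge m/8\mid\mathcal F)\le eD^{-m/8}\le ep^{-2}.
\]
A union bound gives $\max_l|\zeta^\T z_l|\le1/4+o(1)$ with high probability.
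Hence $u\in F$, and \cref{lem:dual} completes the proof.\qed

\subsection{Proof of \cref{cor:new}}

We first bound the number $\hat k$ of selected features. Since $\lambda$ is
twice the value required by \cref{thm:copula}, its proof also applies to the
noise $2w$. It gives $\dist(2w,F)^2\le30k\lambda^2/\kappa$ with high
probability. The set $F$ depends only on $X$, so Gaussian concentration shows
that $\E\{\dist(2w,F)^2\mid X\}=O(k\lambda^2)$ with high probability. For
$u\in F$, \cref{lem:dual} gives $\Delta^\T(w-u)\ge\|\Delta\|^2$, and therefore
\[
  \Delta^\T w\le\Delta^\T(2w-u)-\|\Delta\|^2\le\|2w-u\|^2/4 .
\]
The degrees of freedom $\E(\Delta^\T w\mid X)$ equal one plus the expected rank
of the centered selected features \citep[Theorem~2]{tibshirani2012}. Hence
$\hat k=O_P(k\lambda^2)=O_P(kL)$.

Now consider the sets $A=\{x:|g(x)|>t\}$, where $t>0$ and $g$ is an affine
function of at most $a\ge1$ coordinates. These sets cut out at most $e^{O(aL)}$
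subsets of any $2n$ points. Let $P$ be the law of a row and $P_n$ the empirical
law. The relative deviation inequality of Vapnik and Chervonenkis
\citep[Theorem~5.1]{boucheron2005}, with a union bound over $a$, shows that with
high probability $P(A)\le2P_n(A)+O(aL/n)$ for all such $A$ and all $a$. Apply
this to $g(x)=\hat\beta_0-\beta_0^*+x^\T(\hat\beta-\beta^*)$ with $a=\hat k+k$,
and integrate against $2t\,dt$ over $(0,1)$. We obtain
\[
  \E_x\min\{g(x)^2,1\}\le2\err/n+O\bigl((\hat k+k)L/n\bigr)=O_P(kL^2/n).\qed
\]

\subsection{Proof of \cref{thm:range}}

Let each feature be an independent uniform permutation of a vector with one
entry equal to $n$, $\lfloor n/2\rfloor$ ones, and zeros elsewhere. All features
then have the same penalty weight $t=\lambda s_j$. Let $\lfloor k/2\rfloor$ of
the signs be positive. With high probability, every row contains the outlier of
some feature, and two signal features $j$ and $l$ with $\eta_j=1=-\eta_l$ have
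their outliers in the same row. Choose this pair using only the positions of the
outliers. Then $v=x_j-x_l$ has entries in $\{0,\pm1\}$ and sums to zero, and
$\|v\|^2\ge n/3$ with high probability. Let $\beta^*=n(e_j-e_l)$.

If $t\ge n/10$, then $u=v/20\in K$, because every feature has $\ell_1$ norm at
most $3n/2$. By \eqref{eq:dual}, $v^\T r\ge\|v\|^2/20-1$. Thus
$\|\Delta\|\ge\|v\|/20-O_P(1)\ge\sqrt n/40$.

If $t<n/10$, suppose that $\|\Delta\|\le\sqrt n/10$. For each row $i$, pick a
feature $ne_i+g_i$ with $g_i$ binary. With high probability, all $i$ satisfy
\[
  |r^\T g_i|=|r^\T(g_i-\ones/2)|\le|w^\T(g_i-\ones/2)|+\|\Delta\|\sqrt n/2
  \le n/10 .
\]
Since $r\in K$, it follows that $\|r\|_\infty\le1/5$. But then
$\|\Delta\|\ge\|w\|-\sqrt n/5\ge\sqrt n/2$, which is a contradiction. In both
cases, $\err\ge n/1600$.\qed

\end{document}
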